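\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\msg}{\mathsf{msg}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\tp}{^{\mathsf T}}
\renewcommand{\paragraph}[1]{\medskip\noindent{\bf #1.}\ }

\title{On the Limits of Superlinear Speedup in Large-Scale Graph Computations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the $k$-machine model, the $n$ vertices of a graph are spread at random over $k$ machines that communicate over point-to-point links of polylogarithmic bandwidth. Connectivity, minimum spanning tree, and approximate PageRank can all be computed in $\tilde O(n/k^2)$ rounds, a speedup that is quadratic in $k$. We ask whether some basic graph problems are confined to a linear speedup. The difficulty is that every edge is known to the machines of both of its endpoints. Fast algorithms exploit this overlap, and the known $\tilde\Omega(n/k)$ bounds for edge-partitioned inputs do not survive it.

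Our main contribution is the \emph{Shared-Input Lower Bound Theorem}, which gives optimal multiparty communication bounds in the presence of this overlap. It allows unlimited interaction and applies to outputs of a single bit. We derive the following results for randomized algorithms.
\begin{itemize}
\item \emph{Minimum cut:} For $10\le k\le\sqrt n$, the exact minimum cut of a graph with polynomially bounded weights has round complexity $\tilde\Theta(n/k)$. In the congested clique and in $\mathrm{KT}_1$ CONGEST, computing its value in polynomially many rounds takes $\Omega(n^{3/2}/\log n)$ messages.
\item \emph{Counting:} In the same range of $k$, counting walks of length three, or shortest paths between two vertices at polylogarithmic distance, takes $\tilde\Theta(n/k)$ rounds. Summing a fixed symmetric function of the endpoint labels over all edges takes either $O(1)$ or $\tilde\Theta(n/k)$ rounds.
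\item \emph{Densest subgraph and cores:} For $c_0\log n\le k\le c_1n^{1/3}$, where $c_0,c_1>0$ are constants, computing the exact maximum density or the core decomposition of an unweighted graph needs $\tilde\Omega(n/k)$ rounds.
\end{itemize}
To our knowledge, no lower bound above $\tilde\Omega(n/k^2)$ was known for any of these problems.
\end{abstract}

\section{Introduction}

Systems such as Pregel and Giraph process a large graph by hashing its vertices to machines and storing each vertex together with its incident edges. The $k$-machine model of Klauck et al.~\cite{KNPR} was introduced to understand how the communication time of such systems decreases as machines are added. Pandurangan, Robinson, and Scquizzato~\cite{PRS18} put the question as follows: is the scaling in $k$ linear, or can it be superlinear, and what is the best scaling for each problem?

There are two natural answers. If every vertex sends a short message to every machine, then $\tilde O(nk)$ bits are sent, which takes $\tilde O(n/k)$ rounds. If only $\tilde O(n)$ bits are sent and all the links share the load, then $\tilde O(n/k^2)$ rounds suffice. Connectivity, minimum spanning tree (MST), and approximate PageRank were first solved in $\tilde O(n/k)$ rounds~\cite{KNPR}, and all three were later improved to the optimal $\tilde O(n/k^2)$~\cite{PRS16,PRS18}.

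Known techniques do not tell us when such an improvement is impossible. The General Lower Bound Theorem of~\cite{PRS18} measures what a machine must learn in order to produce its output, so it needs a large output. A two-party reduction across a balanced split of the machines gives at most $\tilde\Omega(n/k^2)$ for a problem that two parties can solve with $\tilde O(n)$ bits, as is the case for minimum cut~\cite{MN}. Multiparty bounds of $\tilde\Omega(nk)$ bits are known when the \emph{edges} are partitioned~\cite{PVZ,WZ}. But they hold even for connectivity, for which they are false under a vertex partition. The reason is that each edge is then held by two machines, whose contributions to a linear sketch can be made to cancel~\cite{AGM,PRS16}.

In this paper we develop a lower bound technique that accounts for this duplication of the input. We use it to show that linear speedup is the best possible for exact minimum cut and for several other problems.

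\subsection{The Model}\label{sec:model}

There are $k$ machines $M_1,\dots,M_k$, any two of which are joined by a link that carries $B$ bits in each direction per synchronous round. Local computation is free. The input is an undirected graph on $n\ge k$ vertices. In the \emph{random vertex partition}, each vertex is placed independently and uniformly on a machine, called its \emph{host}. The host is given the edges incident to the vertex, their weights, and the label of the vertex if there is one. Our lower bounds hold even if the whole partition is public and the machines share random bits.

An algorithm has \emph{error} $\epsilon$ if on every graph it is correct with probability at least $1-\epsilon$ over the partition and the random bits. Its round complexity $T$ is a worst-case bound. If the answer is a number, at least one machine must output it, and the others may stay silent. If the answer is a cut, the side of each vertex must be output by at least one machine. For the core decomposition, the value of each vertex must be output by exactly one machine. In all cases the algorithm is free to choose these machines.

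In the \emph{congested clique} we have $k=n$, each machine hosts exactly one vertex, and $B=O(\log n)$. The $\mathrm{KT}_1$ CONGEST model is the restriction in which messages travel only along edges of the input graph. In these two models we count the worst-case number of messages.

Throughout, $n$ is larger than a suitable constant and logarithms are to base two. The notation $\tilde O$, $\tilde\Omega$, $\tilde\Theta$ hides $\polylog n$ factors and assumes $\log n\le B\le\polylog n$.

\subsection{Our Results}

Our main result, Theorem~\ref{thm:main}, is a general lower bound for players whose inputs overlap in pairs. Its graph version, Theorem~\ref{thm:graph}, is applied by checking one algebraic identity. The bounds below hold for error $1/10$ unless stated otherwise.

\medskip\noindent{\bf 1. Minimum Cut.}
For all $10\le k\le n$, computing the value of a minimum cut in a graph with integer weights at most $2n^2$ requires
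\[
\Omega\left(\frac{n\cdot\min\{k,\sqrt n\}}{Bk^2}\right)
\]
rounds (Theorem~\ref{thm:mincut}). For $k\le\sqrt n$ this is $\Omega(n/(Bk))$. Finding the cut itself with error $1/n$ is as hard, up to a factor of $\log n$. Theorem~\ref{thm:upper} gives an $\tilde O(n/k)$-round algorithm for polynomially bounded weights, so both bounds are almost tight for $k\le\sqrt n$. The same proof shows that $\Omega(n^{3/2}/\log n)$ messages are needed to compute the value in polynomially many rounds, in the congested clique and in $\mathrm{KT}_1$ CONGEST. In contrast, an MST can be built with $\tilde O(n)$ messages in the latter model~\cite{KKT}.

\medskip\noindent{\bf 2. Counting.}
The same round bound holds in unweighted graphs for counting walks of length three and for counting shortest $s$--$t$ paths (Theorem~\ref{thm:count}). For $10\le k\le\sqrt n$ it is almost tight, in the second case when $s$ and $t$ are at polylogarithmic distance. In this range we also classify all sums $\sum_{\{v,v'\}\in E}\varphi(\ell_v,\ell_{v'})$, where $\varphi$ is a fixed symmetric integer function of vertex labels from a finite alphabet. Such a sum takes $O(1)$ rounds if $\varphi(a,b)$ has the form $\psi(a)+\psi(b)$, and $\tilde\Theta(n/k)$ rounds otherwise. Thus even one Pregel superstep, in which every vertex adds up one bit from each neighbor, admits no superlinear speedup.

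\medskip\noindent{\bf 3. Densest Subgraph and Core Decomposition.}
Densest subgraph is one of the targets for new lower bounds named in~\cite{PRS18}. For $c_0\log n\le k\le c_1n^{1/3}$, with suitable constants $c_0,c_1>0$, we show that computing the exact maximum density of a simple unweighted graph requires $\Omega(n/(Bk))$ rounds. So does computing its core decomposition (Theorem~\ref{thm:dense}). We do not have matching algorithms for these two problems.

\medskip
All our hard instances are dense, and all the bounds concern exact answers.

\subsection{Overview of Techniques}

\noindent{\bf Lower Bounds.}
Each of our problems contains the task of computing $u\tp Ax \bmod 2$. Here $A$ is the adjacency matrix of a random bipartite graph, and $u$ and $x$ mark subsets of its two sides. Cut $A$ into $q\times q$ cells of size $w\times w$. Row player $i$ knows the cells $A_{i1},\dots,A_{iq}$ and its own marks $u_i$. Column player $j$ knows $A_{1j},\dots,A_{qj}$ and $x_j$. Sending $x$ to all the row players costs $q^2w$ bits, and we show that this is optimal up to a constant factor when $q\le w$.

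One would like to charge $\Omega(w)$ bits to each cell by fixing all the other cells. This fails. Row player $i$ can send the single $w$-bit vector $\sum_j u_i\tp A_{ij}$ (modulo $2$), which reveals the contribution of any one of its cells once the others are fixed. Examining the links of one player fails too, because the remaining players jointly know all of its cells.

We treat the players' behavior as vectors and each cell as an operator between them. The proof has three steps.
\begin{enumerate}
\item A player with a short transcript can affect the outcome only through a small subspace of the functions on each of its cells. The logarithm of the dimension is $O(qw)$ with a small constant, well below the $w^2$ bits in a cell.
\item Between such subspaces, the operator of a cell splits as $X+Y$. The part $X$ is exponentially small on average over $x_j$, and $Y$ is exponentially small on average over $u_i$. Informally, $X$ is useless to a row player who does not know $x_j$, and $Y$ is useless to a column player who does not know $u_i$.
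\item The marks of different players are independent, so these small factors multiply along each row and column. The product is small enough for a union bound over all short transcripts \emph{of one player}. This is where point-to-point communication matters.
\end{enumerate}

For densest subgraph and cores there are no weights with which to encode the marks. We encode them as slight biases in the degrees. The biases decide the optimum but are almost invisible to any one machine.

\medskip\noindent{\bf Upper Bounds.}
These are short, and serve to show tightness. For minimum cut we simulate a known cut-query algorithm of low adaptivity~\cite{KK}. For the counting problems, broadcasting suffices.

\subsection{Related Work}

Klauck et al.~\cite{KNPR} prove $\tilde\Omega(n/k^2)$ bounds for connectivity and related problems, and give an $\tilde O(n/k)$-round $(2+\epsilon)$-approximation for densest subgraph. They also prove an $\tilde\Omega(n/k)$ bound for spanning trees. That bound requires the host of each vertex to learn its tree edges, and it disappears when any machine may output any edge~\cite{PRS16}. The latter paper also gives an $O(\log n)$-approximation of the minimum cut in $\tilde O(n/k^2)$ rounds. The bounds of~\cite{PRS18} are $\tilde\Omega(n/k^2)$ for PageRank and $\tilde\Omega(n^2/k^{5/3})$ for triangle enumeration, whose output is very large. For maximal independent set, Konrad et al.~\cite{KPRR} leave a gap between $\tilde\Omega(n/k^2)$ and $\tilde O(n/k)$ on dense graphs. Lower bounds for cores have been studied in streaming~\cite{AGLMM} and in distributed computing~\cite{Blin}.

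Tight bounds in the message-passing model were obtained by symmetrization~\cite{PVZ,WZ} and by information complexity~\cite{BEOPV}. These arguments do not cover inputs in which each edge is guaranteed to be known at both endpoints. Dufoulon et al.~\cite{DPPPR} point out the added difficulty of vertex partitions, and prove CONGEST message bounds by exploiting the topology of the network. Our message bound holds even if all pairs of nodes can communicate. It is smaller than the size of the input, and so does not meet the circuit complexity barrier of Drucker, Kuhn, and Oshman~\cite{DKO}.

Several ingredients of our proof have precedents. The premise of Theorem~\ref{thm:main} is a two-copy condition in the style of number-on-forehead discrepancy bounds~\cite{BNS,Raz}. The splitting in the second step is modeled on the row-plus-column decompositions of the noncommutative Khintchine inequality~\cite{LP}. Our view of a single cell was suggested by lower bounds for two-query locally decodable codes and two-server private information retrieval~\cite{KdW,WdW}. Reducing edge counting across a planted cut to minimum cut is familiar from query complexity (see, e.g.,~\cite{AL}). Our lower bound proofs do not invoke any of these results.

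\subsection{Preliminaries}

\paragraph{The coordinator model}
A \emph{coordinator} interacts with several \emph{players}. In each \emph{step} it selects a player and sends one bit, and the player replies with one bit. The reply depends only on the player's input and the bits it has received so far. The coordinator eventually outputs the answer. The \emph{cost} of a deterministic protocol is its worst-case number of steps.

The following simulation is standard; see~\cite{PPS} for the treatment of silent rounds.

\begin{lemma}\label{lem:sim}
Fix the partition and the random bits of a $T$-round algorithm. Assign disjoint groups of machines to $p$ players and the remaining machines to the coordinator, and suppose that each party knows the inputs of its machines. Then the algorithm can be simulated in $O(k^2BT)$ steps. If $T\le n^{O(1)}$, $B=O(\log n)$, and at most $\msg$ messages are sent, then $O((\msg+p)\log n)$ steps suffice.
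\end{lemma}

\begin{proof}
For the first claim, the coordinator relays the content of every link in every round. For the second, each player announces the next round, if any, in which it would send a message out of its group if it received nothing more. The coordinator advances to the earliest such round, taking its own machines into account. It collects the messages of that round and delivers them with their addresses and the round number. It then asks the senders and receivers for new announcements. Each message accounts for $O(\log n)$ steps.
\end{proof}

\paragraph{Density and cores}
The \emph{density} of a nonempty vertex set is the number of edges it spans divided by its size. The \emph{core number} of a vertex is the largest minimum degree of a subgraph containing it. The \emph{core decomposition} is the list of all core numbers.

\section{Lower Bounds}

\subsection{A Lower Bound Theorem for Shared Inputs}

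We state the general theorem here and prove it in Section~\ref{sec:proof}. Sections~\ref{sec:graph}--\ref{sec:dense} apply it to graphs.

Let $\cA,\cU,\cX$ be finite sets and let $g\colon\cA\times\cU\times\cX\to\{-1,1\}$. The \emph{$q\times q$ grid problem} for $g$ has independent uniform inputs $A_{ij}\in\cA$, $u_i\in\cU$, and $x_j\in\cX$, for $i,j\in[q]$. We call the pairs $(i,j)$ \emph{cells}, and the $u_i$ and $x_j$ \emph{marks}. Row player $i$ knows $u_i$ and $A_{i1},\dots,A_{iq}$. Column player $j$ knows $x_j$ and $A_{1j},\dots,A_{qj}$. The coordinator knows all the marks, and must output
\[
\prod_{i,j\in[q]} g(A_{ij},u_i,x_j).
\]
For $A,A'\in\cA$, define
\[
\beta(A,A')=\max_{\alpha,\alpha'}\ \E_{u,x}\big[\alpha(u)\,g(A,u,x)\,g(A',u,x)\,\alpha'(x)\big],
\]
where $\alpha\colon\cU\to\mathbb R$ and $\alpha'\colon\cX\to\mathbb R$ satisfy $\E\,\alpha^2=\E\,\alpha'^2=1$. This is a normalized spectral norm, and $\beta(A,A')\le1$.

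\begin{theorem}[Shared-Input Lower Bound Theorem]\label{thm:main}
Let $h$ and $D$ satisfy $|\cU|,|\cX|\le2^D$ and $2\log(8D+4)\le h\le D/2$. Suppose that
\begin{equation}\label{eq:premise}
\Pr_{A'\in\cA}\big[\beta(A,A')>2^{-h}\big]\le2^{-D}\qquad\text{for every }A\in\cA .
\end{equation}
Let $\mu=\min\{qh,D\}$, and assume $\mu\ge2000q$. Then every deterministic protocol of cost at most $q\mu/1000$ for the $q\times q$ grid problem errs with probability at least $9/20$.
\end{theorem}

\paragraph{Intuition}
The parameter $h$ measures how much the two players of a cell need to know about each other's marks. The parameter $D$ measures how many essentially different values the cell can take. If $D\ge qh$, the theorem gives cost $\Omega(q^2h)$: every cell must be paid for separately.

We use the theorem through the following special case.

\begin{corollary}\label{cor:bilinear}
Let $\cA$ be the set of block-diagonal $0/1$ matrices with $\nu$ blocks of size $w\times w$. Let $\cU=\cX=\{0,1\}^{\nu w}$ and $g(A,u,x)=(-1)^{u\tp Ax}$. If $w\ge3$, $\nu w\ge32000$, and $q\le8w$, then every deterministic protocol for the $q\times q$ grid problem with error less than $9/20$ has cost more than $q^2\nu w/16000$.
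\end{corollary}

\begin{proof}
Let $J=A+A'$ over $\mathbb F_2$. The vector $J\tp u$ is uniform on a subspace with $2^{\rank J}$ elements. By Parseval's identity, every $\alpha'$ of unit norm satisfies
\[
\E_u\Big(\E_x(-1)^{u\tp Jx}\alpha'(x)\Big)^2=\E_u\,\widehat{\alpha'}(J\tp u)^2\le2^{-\rank J}.
\]
Hence $\beta(A,A')\le2^{-\rank(J)/2}$.

For fixed $A$, the matrix $J$ is uniform in $\cA$. At most $2^{2wr}$ matrices of size $w\times w$ have rank $r$, since each is the product of a $w\times r$ and an $r\times w$ matrix. Summing over the possible ranks of the $\nu$ blocks gives
\[
\Pr[\rank J<\nu w/8]\le(w+1)^\nu\,2^{\nu w^2/4-\nu w^2}\le2^{-\nu w^2/2}.
\]
So \eqref{eq:premise} holds with $h=\nu w/16$ and $D=\nu w^2/2$. Since $q\le 8w$, we have $\mu=qh$. The remaining conditions follow from $w\ge3$ and $\nu w\ge32000$.
\end{proof}

\subsection{Proof of the Shared-Input Lower Bound Theorem}\label{sec:proof}

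Let $\cH$ be the space of real functions on $\cA$, with inner product $\langle f,f'\rangle=\E_A f(A)f'(A)$. We identify functions of several cells with vectors in tensor powers of $\cH$. For an operator, $\|\cdot\|$ is the operator norm, and $\preceq$ is the positive semidefinite order. All projections are orthogonal.

The \emph{kernel} of an operator $O$ on $\cH$ is defined by $(Of)(A)=\E_{A'}O(A,A')f(A')$, so that $\Tr O=\E_AO(A,A)$. If $O\succeq0$, then $O(A,A)\ge0$ and $O(A,A')^2\le O(A,A)\,O(A',A')$. A projection $P$ satisfies $\E_{A,A'}P(A,A')^2=\Tr P$. We write $\Gamma_{u,x}$ for multiplication by $g(\cdot,u,x)$, which is a self-adjoint isometry of $\cH$.

\paragraph{Transcripts}
Fix a protocol of cost at most $q\mu/1000$. The \emph{local transcript} of a player is the sequence of bits that it receives and sends. It is \emph{short} if it has at most $\mu/500$ steps. There are at most $N_0:=2^{\mu/250+1}$ short transcripts. In any execution, fewer than $q/2$ players have a transcript that is not short.

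For a row player $i$, a mark $u\in\cU$, and a local transcript $\pi$, define $F_{i,u,\pi}\colon\cA^q\to\{0,1\}$ as follows. It equals $1$ on $(A_{i1},\dots,A_{iq})$ exactly when the player, with this input and mark, responds to the received bits of $\pi$ as $\pi$ prescribes. Define $F'_{j,x,\pi}$ in the same way for column player $j$. These functions do not depend on the marks of any other player.

For a function $F$ on $\cA^q$ and $j\in[q]$, let $F^{(j)}\colon\cH^{\otimes(q-1)}\to\cH$ be the operator
\[
(F^{(j)}\phi)(A_j)=\E_{A_{-j}}\big[F(A_j,A_{-j})\,\phi(A_{-j})\big],
\]
where $A_{-j}$ denotes the other $q-1$ arguments. By Cauchy--Schwarz, $\|F^{(j)}\|\le\|F\|$.

Set
\[
\tau=2^{-\mu/8},\qquad K=N_0/\tau^2,\qquad\delta=2^{-h/2}.
\]
Then $K\le2^{\mu/2}\le2^{D/2}$, and so $K2^{-D}\le2^{-h}$. Call a projection $P$ on $\cH$ \emph{flat} if $P(A,A)\le K$ for all $A$. A flat projection has rank at most $K$, and the projection onto any subspace of its range is also flat.

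\begin{lemma}\label{lem:flat}
For every cell $(i,j)$ there are flat projections $P_u$ $(u\in\cU)$ and $Q_x$ $(x\in\cX)$ such that, for every short $\pi$,
\[
\big\|(I-P_u)F^{(j)}_{i,u,\pi}\big\|\le\tau\qquad\text{and}\qquad\big\|(I-Q_x)F'^{(i)}_{j,x,\pi}\big\|\le\tau .
\]
\end{lemma}

\begin{proof}
Write $L_\pi=F^{(j)}_{i,u,\pi}$, and let $\rho=\sum_\pi L_\pi L_\pi^*$, where the sum is over short $\pi$. Each $F_{i,u,\pi}$ takes values in $\{0,1\}$, so $\rho(A,A)\le N_0$. Let $P_u$ project onto the eigenspaces of $\rho$ with eigenvalue greater than $\tau^2$. Then $P_u\preceq\rho/\tau^2$, which shows that $P_u$ is flat. Moreover,
\[
(I-P_u)L_\pi L_\pi^*(I-P_u)\preceq(I-P_u)\rho(I-P_u)\preceq\tau^2I .
\]
The construction of $Q_x$ is symmetric.
\end{proof}

\paragraph{Splitting a Cell}
The next lemma is the only place where the premise \eqref{eq:premise} is used.

\begin{lemma}\label{lem:overlap}
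Let $(P_u)_{u\in\cU}$ and $(Q_x)_{x\in\cX}$ be any flat projections, and let $d=\E_u\Tr P_u+\E_x\Tr Q_x$. Then
\[
\E_{u,x}\Tr\big(P_u\Gamma_{u,x}Q_x\Gamma_{u,x}\big)\le2^{-h}d .
\]
\end{lemma}

\begin{proof}
The left-hand side equals
\[
\E_{A,A'}\,\E_{u,x}\big[P_u(A,A')\,g(A,u,x)\,g(A',u,x)\,Q_x(A,A')\big].
\]
Put $e(A,A')=\E_uP_u(A,A')^2+\E_xQ_x(A,A')^2$, so that $\E\,e=d$. By the definition of $\beta$ and the inequality $ab\le(a^2+b^2)/2$, the inner expectation is at most $\beta(A,A')\,e(A,A')/2$.

The pairs with $\beta(A,A')\le2^{-h}$ therefore contribute at most $2^{-h}d/2$. For the other pairs we use $\beta\le1$ and flatness, which gives
\[
e(A,A')\le K\big(\E_uP_u(A,A)+\E_xQ_x(A,A)\big).
\]
This bound does not depend on $A'$. By \eqref{eq:premise}, these pairs contribute at most $K2^{-D}d/2\le2^{-h}d/2$.
\end{proof}

A graph in which every subgraph has small average degree can be oriented with small out-degrees, by repeatedly removing the vertices of small degree. We now do the same with subspaces.

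\begin{lemma}\label{lem:split}
For any flat projections $(P_u)$ and $(Q_x)$ there are operators $X_{u,x}$ and $Y_{u,x}$ such that $P_u\Gamma_{u,x}Q_x=X_{u,x}+Y_{u,x}$ and
\[
\E_x\,X_{u,x}X_{u,x}^*\preceq\delta I\quad\text{for every }u,\qquad
\E_u\,Y_{u,x}^*Y_{u,x}\preceq\delta I\quad\text{for every }x .
\]
\end{lemma}

\begin{proof}
Start with $P^0_u=P_u$ and $Q^0_x=Q_x$. In phase $p\ge0$, form the positive semidefinite operators
\[
S^p_u=\E_x\big[P^p_u\Gamma_{u,x}Q^p_x\Gamma_{u,x}P^p_u\big],\qquad
\tilde S^p_x=\E_u\big[Q^p_x\Gamma_{u,x}P^p_u\Gamma_{u,x}Q^p_x\big].
\]
Let $P^{p+1}_u$ and $Q^{p+1}_x$ project onto the eigenspaces of $S^p_u$ and $\tilde S^p_x$, respectively, with eigenvalue greater than $4\cdot2^{-h}$. The ranges are nested, so all these projections are flat.

Let $d_p=\E_u\Tr P^p_u+\E_x\Tr Q^p_x$. Lemma~\ref{lem:overlap} gives $\E_u\Tr S^p_u=\E_x\Tr\tilde S^p_x\le2^{-h}d_p$. Therefore
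\[
d_{p+1}\le\frac{2\cdot2^{-h}d_p}{4\cdot2^{-h}}=\frac{d_p}{2}.
\]
We have $d_0\le2K\le2^D$, and a nonzero projection contributes at least $2^{-D}$ to $d_p$. Hence all the projections are zero at $p^*=\lfloor2D\rfloor+1$. By telescoping, $P_u\Gamma_{u,x}Q_x=X_{u,x}+Y_{u,x}$ with
\[
X_{u,x}=\sum_{p<p^*}(P^p_u-P^{p+1}_u)\,\Gamma_{u,x}\,Q^p_x,\qquad
Y_{u,x}=\sum_{p<p^*}P^{p+1}_u\,\Gamma_{u,x}\,(Q^p_x-Q^{p+1}_x).
\]

Fix $u$ and $f\in\cH$, and let $f_p=(P^p_u-P^{p+1}_u)f$. These vectors are mutually orthogonal and do not depend on $x$. Each $f_p$ lies in the range of $P^p_u$ and is orthogonal to the range of $P_u^{p+1}$. Consequently
\[
\E_x\|Q^p_x\Gamma_{u,x}f_p\|^2=\langle f_p,S^p_uf_p\rangle\le4\cdot2^{-h}\|f_p\|^2 .
\]
By Cauchy--Schwarz over the $p^*$ phases,
\[
\E_x\|X_{u,x}^*f\|^2\le4p^*2^{-h}\|f\|^2\le(8D+4)2^{-h}\|f\|^2\le\delta\|f\|^2 .
\]
For $Y$, fix $x$ and let $f_p=(Q^p_x-Q^{p+1}_x)f$. Since $\|P^{p+1}_u\Gamma_{u,x}f_p\|\le\|P^p_u\Gamma_{u,x}f_p\|$, the same argument applies with $\tilde S^p_x$.
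\end{proof}

\paragraph{Typical Marks}
Apply Lemmas~\ref{lem:flat} and~\ref{lem:split} to every cell. Given all the marks, write $\Gamma_{ij}$, $P_{ij}$, $Q_{ij}$, $X_{ij}$, $Y_{ij}$ for the operators of cell $(i,j)$ at $(u_i,x_j)$. They act on the tensor factor of that cell and depend on no other marks.

Let $\Lambda=40q\,2^qN_0$. Call the marks \emph{typical} if, for all $i,j\in[q]$, all short $\pi$, and all $J\subseteq[q]$,
\begin{equation}\label{eq:typical}
\Big\|\Big(\bigotimes_{j'\in J}X_{ij'}^*\Big)F_{i,u_i,\pi}\Big\|^2\le\Lambda\delta^{|J|}
\qquad\text{and}\qquad
\Big\|\Big(\bigotimes_{i'\in J}Y_{i'j}\Big)F'_{j,x_j,\pi}\Big\|^2\le\Lambda\delta^{|J|}.
\end{equation}
The identity acts on the factors outside $J$.

\begin{lemma}\label{lem:typical}
The marks are typical with probability at least $19/20$.
\end{lemma}

\begin{proof}
Fix $i$, $\pi$, and $J$, and condition on $u_i$. This fixes $F=F_{i,u_i,\pi}$, while the $x_{j'}$ remain independent. The expectation of the first squared norm in \eqref{eq:typical} is
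\[
\Big\langle F,\Big(\bigotimes_{j'\in J}\E_{x_{j'}}X_{ij'}X_{ij'}^*\Big)F\Big\rangle\le\delta^{|J|}.
\]
The second is symmetric. By Markov's inequality, each of the at most $2q\,2^qN_0$ conditions fails with probability at most $1/\Lambda$.
\end{proof}

\paragraph{The Contribution of One Transcript}
Once the marks are fixed, the coordinator's strategy is a binary tree with at most $2^{q\mu/1000}$ leaves. A leaf specifies an output and a local transcript for each player. Let $F_i$ and $F'_j$ be the corresponding functions of the players. The leaf is reached exactly when $\prod_iF_i\prod_jF'_j=1$. Up to sign, its contribution to the correlation between the output and the correct answer is
\[
\Phi=\Big\langle\bigotimes_iF_i,\ \Big(\bigotimes_{i,j}\Gamma_{ij}\Big)\bigotimes_jF'_j\Big\rangle ,
\]
where the inner product is taken in the tensor product over all $q^2$ cells.

\begin{lemma}\label{lem:leaf}
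If the marks are typical, then $|\Phi|\le2^{10q^2-q\mu/96}$ for every leaf.
\end{lemma}

\begin{proof}
Call a cell short if both of its players have short transcripts at this leaf. More than $q^2/4$ cells are short. In each short cell, write
\[
\Gamma_{ij}=\underbrace{(I-P_{ij})\Gamma_{ij}}_{\text{type 1}}+\underbrace{P_{ij}\Gamma_{ij}(I-Q_{ij})}_{\text{type 2}}+\underbrace{P_{ij}\Gamma_{ij}Q_{ij}}_{\text{type 3}},
\]
and expand $\Phi$ by multilinearity. In each term, every cell carries an operator $O_{ij}$ of norm at most $1$, and one of the three types occurs in more than $q^2/12$ cells.

Suppose first that this is type 1. Then some column $j$ has more than $q/12$ cells of type 1. Let
\[
\phi=\Big(\bigotimes_{i,\ j'\ne j}O_{ij'}\Big)\bigotimes_{j'\ne j}F'_{j'},
\]
which has norm at most $1$. Grouping its factors by row, we can write the term as
\[
\Big\langle\Big(\bigotimes_iO_{ij}^*F_i^{(j)}\Big)\phi,\ F'_j\Big\rangle .
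\]
Its absolute value is at most $\prod_i\|O_{ij}^*F_i^{(j)}\|$. Every factor is at most $1$, and by Lemma~\ref{lem:flat} the factors of type 1 are at most $\tau$. The term is thus at most $\tau^{q/12}=2^{-q\mu/96}$. Type 2 is handled in the same way, using a row $i$ and the factors $\|O_{ij}F'^{(i)}_j\|$.

Suppose now that more than $q^2/12$ cells have type 3. Replace the operator of each such cell by $X_{ij}+Y_{ij}$ and expand again. In each subterm, move the operators $X_{ij}$ to the left side of the inner product, where they act as $X_{ij}^*$ on the vectors $F_i$. Let the operators $Y_{ij}$ act on the vectors $F'_j$. What remains between the two sides has norm at most $1$. A player whose transcript is not short receives none of these operators and has a vector of norm at most $1$. By Cauchy--Schwarz and \eqref{eq:typical}, the subterm is at most
\[
\Lambda^q\,\delta^{q^2/24}=\Lambda^q\,2^{-hq^2/48}\le2^{8q^2+q\mu/250-q\mu/48}\le2^{8q^2-q\mu/96}.
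\]
Here we used $\log\Lambda\le8q+\mu/250$ and $\mu\le qh$. There are at most $4^{q^2}$ terms and subterms in total, which proves the lemma.
\end{proof}

We can now finish the proof. Recall that $\mu\ge2000q$. For typical marks, the correlation of the output with the correct answer is at most
\[
2^{q\mu/1000+10q^2-q\mu/96}\le2^{q\mu(1/1000+1/200-1/96)}\le2^{-8}<\tfrac1{20}.
\]
By Lemma~\ref{lem:typical}, the remaining marks add at most $1/20$. The overall correlation is at most $1/10$, so the error is at least $9/20$. This proves Theorem~\ref{thm:main}.\qed

\subsection{From Grids to Randomly Partitioned Graphs}\label{sec:graph}

Split the $n$ vertices into a set $R$ of \emph{rows}, a set $C$ of \emph{columns}, and four or five \emph{special} vertices, with $|R|=|C|=N=\lfloor(n-4)/2\rfloor$. Consider a family of graphs $G(A,u,x)$ indexed by $A\in\{0,1\}^{R\times C}$, $u\in\{0,1\}^R$, and $x\in\{0,1\}^C$. A row $r$ is \emph{marked} if $u_r=1$, and a column $c$ is marked if $x_c=1$.

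The family is \emph{local} if the input given to the host of a vertex is determined
\begin{itemize}
\item for a row $r$, by $u_r$ and row $r$ of $A$;
\item for a column $c$, by $x_c$ and column $c$ of $A$;
\item for a special vertex, by $(u,x)$.
\end{itemize}

\begin{theorem}\label{thm:graph}
Let $f$ be a graph parameter. Suppose that on some local family it takes integer values of $O(\log n)$ bits and satisfies
\begin{equation}\label{eq:identity}
f(G(A,u,x))=\kappa\cdot u\tp Ax+f_1(A,u)+f_2(A,x)
\end{equation}
for some constant $\kappa\ne0$ and some functions $f_1,f_2$. Then every algorithm that computes $f$ with error $1/10$ requires
\begin{enumerate}
\item[(a)] $\Omega\big(n\min\{k,\sqrt n\}/(Bk^2)\big)$ rounds in the $k$-machine model, for $10\le k\le n$;
\item[(b)] $\Omega(n^{3/2}/\log n)$ messages in the congested clique, if it runs for $n^{O(1)}$ rounds.
\end{enumerate}
\end{theorem}

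\begin{proof}
Choose $A,u,x$ uniformly, independently of the partition. Run the algorithm, with the same partition, on the four graphs $G(A,u,x)$, $G(A,u,0)$, $G(A,0,x)$, and $G(A,0,0)$. All four runs are correct with probability at least $3/5$. In that case, by \eqref{eq:identity}, the first and last answers minus the other two add up to $\kappa\cdot u\tp Ax$.

For (a), let $q=\lfloor\min\{k,\sqrt n\}/4\rfloor$ and $w=\lfloor N/(16q)\rfloor$. At least $k/2$ machines host no special vertex. From these, form $q$ row groups and $q$ column groups, each with $\lfloor k/(4q)\rfloor\ge k/(8q)$ machines. The choice depends only on the placement of the special vertices. Each group hosts at least $N/(8q)$ rows, and as many columns, in expectation. By a Chernoff bound, with probability $1-o(1)$ every row group hosts at least $w$ rows and every column group hosts at least $w$ columns. When this holds, declare $w$ rows of each row group and $w$ columns of each column group \emph{active}.

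The \emph{active variables} are the marks of the active vertices and the entries of $A$ between active rows and active columns. By averaging, we can fix a partition as above, the random bits, and all the other variables, so that the error over the active variables is at most $2/5+o(1)<9/20$.

The active variables form an instance of the grid problem of Corollary~\ref{cor:bilinear} with $\nu=1$. Each group is a player, and the coordinator takes all the other machines. By locality, each party knows the inputs of its machines in all four graphs. Indeed, an inactive row or column depends only on fixed variables, and the special vertices belong to the coordinator. Furthermore, $u\tp Ax$ differs from $\sum_{i,j}u_i\tp A_{ij}x_j$ by a quantity that depends only on the marks and the fixed entries, and which the coordinator therefore knows.

By Lemma~\ref{lem:sim}, the four runs cost $O(k^2BT)$ steps. Collecting the answers costs $O(q\log n)$ more. Since $q\le\sqrt n/4$, the conditions of Corollary~\ref{cor:bilinear} hold, and so
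\[
k^2BT+q\log n=\Omega(q^2w)=\Omega(nq).
\]
This proves (a).

For (b), take $q=\lfloor\sqrt n/4\rfloor$ and $w$ as before. Let each player simulate $w$ rows or $w$ columns. The second part of Lemma~\ref{lem:sim} gives $(\msg+q)\log n=\Omega(nq)$.
\end{proof}

\subsection{A Lower Bound for Minimum Cut}

\begin{theorem}\label{thm:mincut}
Consider graphs with integer weights at most $2n^2$, and let $10\le k\le n$.
\begin{enumerate}
\item[(a)] Computing the value of a minimum cut, or of a maximum $s$--$t$ flow, with error $1/10$ requires $\Omega\big(n\min\{k,\sqrt n\}/(Bk^2)\big)$ rounds in the $k$-machine model.
\item[(b)] Finding a minimum cut with error $1/n$ requires $\Omega\big(n\min\{k,\sqrt n\}/(Bk^2\log n)\big)$ rounds.
\item[(c)] Computing either value in (a) with error $1/10$ in $n^{O(1)}$ rounds requires $\Omega(n^{3/2}/\log n)$ messages in the congested clique and in $\mathrm{KT}_1$ CONGEST. This holds even for networks of diameter at most $3$.
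\end{enumerate}
\end{theorem}

The idea is to use heavy edges to force the cut between marked and unmarked vertices to be the minimum. The random edges that cross this cut then determine $u\tp Ax$.

\paragraph{The Lower Bound Graph}
Let $W=2n^2$, and let $s,t,y$ be three of the special vertices. Join every marked vertex to $s$ and every unmarked row or column to $t$, by edges of weight $W$. Join the special vertices other than $s,t,y$ to $s$, also by edges of weight $W$. Add an edge of weight $2$ between $s$ and $t$, and between $r$ and $c$ whenever $A_{rc}=1$. Finally, join $y$ to $s$ by an edge of weight $\theta\in\{1,\dots,W\}$. For each $\theta$ this is a local family, and its graphs have diameter at most $3$.

\begin{proof}[Proof of Theorem~\ref{thm:mincut}]
Let $V_0$ consist of $t$ and the unmarked rows and columns. Let $V_1$ contain all the other vertices except $y$. The cut around $V_0$ has weight
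\[
\val=2+2\sum_{r,c}A_{rc}\,(u_r+x_c-2u_rx_c)<W .
\]
Both $V_0$ and $V_1$ are connected by edges of weight $W$, so a minimum cut splits neither. The only candidates are the cuts around $V_0$, $\{y\}$, and $V_1$. Their weights are $\val$, $\theta$, and $\val+\theta$.

For $\theta=W$, both the minimum cut and the minimum $s$--$t$ cut have weight $\val$. This has the form \eqref{eq:identity} with $\kappa=-4$. Theorem~\ref{thm:graph} gives (a) and (c).

For (b), note that $\val$ is even. For odd $\theta$, the minimum cut separates $y$ from $s$ if and only if $\theta<\val$. Binary search on $\theta$ therefore finds $\val$ in $O(\log n)$ runs. We substitute this search for each of the four runs in the proof of Theorem~\ref{thm:graph}. The coordinator simulates the hosts of $s$ and $y$, so it can set $\theta$ without communication. After each run it learns the sides of $s$ and $y$ in $O(q)$ steps.

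As long as the earlier answers are correct, the next graph depends only on $(A,u,x)$. The total error is thus $O(\log n/n)$. The protocol costs $O((k^2BT+q)\log n)$ steps, and this must be $\Omega(nq)$.
\end{proof}

\subsection{Lower Bounds for Counting Problems}

Let $\Sigma$ be a fixed finite alphabet, and let $\varphi\colon\Sigma\times\Sigma\to\mathbb Z$ be symmetric. The \emph{$\varphi$-sum} of a graph with vertex labels $\ell_v\in\Sigma$ is $\sum_{\{v,v'\}\in E}\varphi(\ell_v,\ell_{v'})$. We call $\varphi$ \emph{additive} if $\varphi(a,b)=\psi(a)+\psi(b)$ for some real function $\psi$.

\begin{theorem}\label{thm:count}
Both bounds of Theorem~\ref{thm:graph}, under the conditions stated there, hold in unweighted graphs for
\begin{enumerate}
\item[(a)] counting the shortest paths between two given vertices at distance $3$;
\item[(b)] counting the walks of length $3$;
\item[(c)] computing the $\varphi$-sum, for every $\varphi$ that is not additive.
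\end{enumerate}
\end{theorem}

\begin{proof}
In all three cases, join $r$ and $c$ whenever $A_{rc}=1$.

For (a) and (b), join $s$ to the marked rows and $t$ to the marked columns, and add a path $s,y,y',t$ on special vertices. Then $s$ and $t$ are at distance $3$, and there are $1+u\tp Ax$ shortest paths between them. The number of walks of length $3$ is $2\sum_{\{v,v'\}\in E}\deg(v)\deg(v')$. If $d_r$ and $d_c$ denote the row and column sums of $A$, then the edges between $R$ and $C$ contribute
\[
2\sum_{r,c}A_{rc}(d_r+u_r)(d_c+x_c).
\]
The contribution of each other edge depends only on $(A,u)$ or only on $(A,x)$. Hence \eqref{eq:identity} holds with $\kappa=1$ in (a) and with $\kappa=2$ in (b).

For (c), there are labels $a,a',b,b'$ with
\[
\kappa:=\varphi(a,b)-\varphi(a,b')-\varphi(a',b)+\varphi(a',b')\ne0 .
\]
Otherwise $\varphi$ would be additive, with $\psi(a)=\varphi(a,o)-\varphi(o,o)/2$ for any fixed label $o$. Label the marked rows $a$, the unmarked rows $a'$, the marked columns $b$, and the unmarked columns $b'$. Leave the special vertices isolated, with a fixed label. The $\varphi$-sum then satisfies \eqref{eq:identity}.
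\end{proof}

\subsection{Lower Bounds for Densest Subgraph and Core Decomposition}\label{sec:dense}

\begin{theorem}\label{thm:dense}
There are constants $c_0,c_1>0$ such that the following holds for $c_0\log n\le k\le c_1n^{1/3}$. Every $k$-machine algorithm that, with error $1/10$, computes the exact maximum density or the core decomposition of a simple unweighted graph requires $\Omega(n/(Bk))$ rounds.
\end{theorem}

We signal the mark of a vertex by the number of its neighbors in a large clique. The signal must outweigh the edges of $A$, so we make $A$ block-diagonal. The resulting family is not local, because the hosts of the clique vertices see the signal. We show that each of them sees so little that the coordinator can afford to supply it.

\paragraph{The Input Graph Distribution}
Let $\Delta=k^2$ and $\nu=\lfloor n/(22\Delta)\rfloor$. In this subsection, each of $R$ and $C$ consists of $\nu$ blocks of $\Delta$ vertices. The remaining $z$ vertices form a clique $Z$, and $|R\cup C|\le z/10$. The marks $u,x$ are uniform. The edges between $R$ and $C$ are given by a uniform block-diagonal matrix $A$ with $\nu$ blocks of size $\Delta\times\Delta$.

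For a small constant $\eta>0$, chosen below, put $\lambda=\eta\sqrt{kz}$ and $\gamma=\lambda/z$. Join each $v\in R\cup C$ to each vertex of $Z$ independently, with probability $1/2+\gamma$ if $v$ is marked and $1/2-\gamma$ otherwise. Call these edges the \emph{padding}. For the core decomposition we make one change: every row is instead joined to a fixed set of $\lfloor z/2\rfloor$ vertices of $Z$.

Given $\eta$, choose $c_1$ so that $\Delta\le\lambda/10$ and $\gamma\le1/4$. By Hoeffding's inequality, a random padding degree deviates from its mean by more than $\lambda/10$ with probability at most $2e^{-\eta^2k/50}$. For large $c_0$, the following therefore holds with probability $1-o(1)$ for all vertices with random padding:
\begin{equation}\label{eq:degrees}
\begin{aligned}
&\text{a marked vertex has at least $z/2+0.9\lambda$ neighbors in $Z$ and degree at most $z/2+1.2\lambda$;}\\
&\text{an unmarked vertex has degree at most $z/2-0.8\lambda$.}
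\end{aligned}
\end{equation}

\begin{lemma}\label{lem:optimum}
Assume \eqref{eq:degrees}. In the first graph, the unique densest set consists of $Z$ and the marked vertices. In the second, the core number of each row $r$ is $\lfloor z/2\rfloor+(Ax)_r$.
\end{lemma}

\begin{proof}
Let $S$ be a densest set and $\rho$ its density. Removing or adding one vertex cannot increase the density. Hence every vertex of $S$ has at least $\rho$ neighbors in $S$, and every other vertex has at most $\rho$. The clique gives $\rho\ge(z-1)/2$. It follows that $S$ contains no unmarked row or column, and that $|S|\ge2\rho+1\ge z$. In particular, $|S\cap Z|\ge0.9z$ and $|S\setminus Z|\le|S|/10$.

Charge each clique edge of $S$ equally to its two endpoints, and every other edge to an endpoint outside $Z$. This gives $\rho\le z/2+0.12\lambda$. A vertex of $Z\setminus S$ would have at least $0.9z>\rho$ neighbors in $S$, so $Z\subseteq S$. A marked vertex outside $S$ would then have at least $z/2+0.9\lambda>\rho$ neighbors in $S$. This proves the first claim.

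For the second, let $d=\lfloor z/2\rfloor+(Ax)_r\le z/2+\Delta$. The subgraph induced by $Z$, the marked columns, and $r$ has minimum degree $d$. A subgraph of larger minimum degree contains no unmarked column. It cannot contain $r$, since $r$ would have degree at most $d$ in it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Let $q=w=\lfloor k/2\rfloor$. Take $q$ machines as row players and $q$ others as column players. If a machine is left over, it goes to the coordinator. A machine hosts $k$ vertices of each block in expectation. By a Chernoff bound, for large $c_0$, with probability $1-o(1)$ every machine hosts at least $w$ vertices of every block. Declare $w$ rows per block active at each row player, and $w$ columns per block at each column player. The active variables form the grid problem of Corollary~\ref{cor:bilinear} with $\nu$ blocks. Since $\nu w=\Theta(n/k)$, solving it with error less than $9/20$ costs at least $c\,nk$ steps, for an absolute constant $c>0$.

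We next generate the padding in a way that is cheap to simulate. Let $Z_a$ be the part of $Z$ hosted by $M_a$. For a vertex $v$ with random padding, consider the two distributions of its neighborhood in $Z_a$, one for each value of its mark. Their relative entropy, in nats, is
\[
|Z_a|\cdot2\gamma\ln\frac{1+2\gamma}{1-2\gamma}\le16\gamma^2|Z_a| .
\]
By Pinsker's inequality, their total variation distance is at most $3\gamma\sqrt{|Z_a|}$. Using public randomness, independently for all $(v,a)$, draw a pair of neighborhoods $(E^0_{v,a},E^1_{v,a})$ from an optimal coupling of these distributions. Give $v$ the neighborhoods whose superscript equals its mark. For every partition, the resulting graph has exactly the distribution described above. The graph is therefore independent of the partition, and the error guarantee of the algorithm applies.

The host of $v$ knows its mark, and hence all of its padding. Machine $M_a$ needs the mark of another vertex $v$ only if $E^0_{v,a}\ne E^1_{v,a}$. The set of such pairs $(v,a)$ is public, and its expected size is at most
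\[
n\sum_a3\gamma\sqrt{|Z_a|}\le3n\gamma\sqrt{kz}=3\eta\,nk .
\]
Set $\eta=c/1200$. With probability at least $0.99$ there are at most $c\,nk/4$ such pairs. The coordinator sends one bit for each of them, after which every party knows the input of its machine.

The parties now simulate the algorithm, and the coordinator collects the output. By the output convention of Section~\ref{sec:model}, a correct output can be collected in $O(n\log n)$ steps, and we stop the collection at that bound. This is at most $c\,nk/4$ for large $c_0$.

The coordinator knows the marks and the padding. If \eqref{eq:degrees} holds and the output is correct, Lemma~\ref{lem:optimum} lets it recover $u\tp Ax$. In the first graph, the densest set is known to it, and the number of edges in that set is $\binom z2$, plus the padding of the marked vertices, plus $u\tp Ax$. In the second, the core numbers reveal $Ax$.

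By averaging, fix a suitable partition, a choice of neighborhoods with at most $c\,nk/4$ differing pairs, the random bits, and the inactive variables, so that the error is at most $(1/10+o(1))/(0.99-o(1))<9/20$. As in Theorem~\ref{thm:graph}, we obtain a deterministic protocol for the grid problem. Its cost is $O(k^2BT)+c\,nk/2$, and so $T=\Omega(n/(Bk))$.
\end{proof}

\section{Upper Bounds}

\subsection{An Almost Optimal Algorithm for Minimum Cut}

A \emph{cut query} returns the total weight of the edges leaving a given vertex set. We use the following result of Kenneth-Mordoch and Krauthgamer, which builds on the algorithm of Mukhopadhyay and Nanongkai~\cite{MN}.

\begin{proposition}[{\cite[Theorem~1.5]{KK}}]\label{prop:kk}
For graphs with integer weights at most $W$ and any integer $1\le r\le\log n$, there is a randomized algorithm that finds a minimum cut and its value with probability $1-n^{-2}$. It makes $\tilde O\big(rn^{1+(1+\log_nW)/r}\big)$ cut queries in $4r+3$ adaptive batches.
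\end{proposition}

\begin{theorem}\label{thm:upper}
In graphs with integer weights bounded by $n^{O(1)}$, a minimum cut and its value can be computed in the $k$-machine model in $\tilde O(n/k)$ rounds with error $1/n$.
\end{theorem}

\begin{proof}
With $r=\lfloor\log n\rfloor$, Proposition~\ref{prop:kk} uses $\tilde O(n)$ queries in $O(\log n)$ batches. There are $2^{O(n^2\log n)}$ possible inputs. By Newman's sampling argument~\cite{Newman}, there is a fixed list of $n^{O(1)}$ random strings such that a uniform element of the list gives error at most $1/n$ on every input. Machine $M_1$ picks an element and broadcasts its index. All the machines then run identical copies of the query algorithm, so they all know each query.

To answer a query $S$, every machine adds up the weights of the edges that leave $S$ from its own vertices in $S$. The queries of a batch are divided evenly among the machines. Each machine sends its partial sum for each query to the machine in charge of it, which broadcasts the total. For a batch of $m$ queries, each link carries $O(m/k+1)$ numbers of $O(\log n)$ bits. Summing over the batches gives $\tilde O(n/k)$ rounds.
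\end{proof}

\subsection{Almost Optimal Algorithms for Counting Problems}

\begin{theorem}
In the $k$-machine model, $\tilde O(n/k)$ rounds suffice, with error $1/n$, to compute any fixed $\varphi$-sum, the number of walks of length $3$, and the number of shortest paths between two vertices at distance $\polylog n$. If $\varphi$ is additive and $B\ge\log n$, the $\varphi$-sum takes $O(1)$ rounds.
\end{theorem}

\begin{proof}
With probability at least $1-1/n$, every machine hosts $O(n/k+\log n)$ vertices. One message of $\polylog n$ bits per vertex can then be broadcast in $\tilde O(n/k)$ rounds.

For the first two problems, broadcast the labels or the degrees. Each machine evaluates the terms of its own edges and sends their sum to $M_1$. For shortest paths, run a breadth-first search from $s$. In each of its $\polylog n$ phases, the vertices of the current layer broadcast their numbers of shortest paths from $s$, which have $\polylog n$ bits. Finally, if $\varphi$ is additive, the $\varphi$-sum equals $\sum_v\deg(v)\psi(\ell_v)$. Each machine computes its part of this sum locally and sends it to $M_1$.
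\end{proof}

\section{Conclusions}

We proved a lower bound for point-to-point communication that remains optimal when every edge is stored at both of its endpoints. It shows that, for $10\le k\le\sqrt n$, exact weighted minimum cut and several counting problems take $\tilde\Theta(n/k)$ rounds. These problems thus gain only linearly from additional machines, whereas connectivity, MST, and approximate PageRank gain quadratically. In a smaller range of $k$, the same lower bound holds for the exact maximum density and the core decomposition of unweighted graphs.

Two limitations suggest further work. First, our bound on the total communication stops growing at $k=\sqrt n$, where a cell has about as many bits as a player exchanges. We do not know whether $\tilde\Omega(nk)$ bits are needed for larger $k$. Second, our reductions rely on counting edges exactly. They do not apply to breadth-first search, maximal independent set, or maximal matching, where the question is only whether an edge exists between two marked sets. Extending Theorem~\ref{thm:main} from parities to such questions would be a natural route to settling these problems in the $k$-machine model.

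\end{document}
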